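# Complexity Bounds for Composite Nonsmooth Optimization: Derivatives of the Lagrangian Are Worth Half an Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of evaluations needed to find an ε-critical point of $f(x)+h(c(x))$, in the criticality measure of composite trust-region methods. The function $h$ is known, convex and Lipschitz in the Euclidean norm, and $f$ and $c$ have bounded derivatives of orders $1,\dots,p+1$. An evaluation returns the derivatives of $f$ and $c$ up to order $q$, where $1\le q<p$. It returns higher derivatives only for the Lagrangian, at one multiplier. We show that a nonlinear stepsize control algorithm needs $O(\varepsilon^{-1-1/(q+1/2)})$ evaluations, using just one such higher derivative. Our main result is that, when the numbers of variables and components are unrestricted, this bound is optimal for every fixed $p>q$. It cannot be improved by randomization, by further derivatives of the Lagrangian, or by making a dimension-independent number of evaluations in parallel. In particular, with Jacobians and Lagrangian derivatives of order two or more, the complexity is $\Theta(\varepsilon^{-5/3})$ for every fixed smoothness order $p\ge2$.

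**Keywords** Worst-case complexity · Composite nonsmooth optimization · Regularization methods · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05 · 49M37 · 68Q25

## 1 Introduction

This work concerns the minimization of $f(x)+h(c(x))$, where $f$ and $c$ are smooth and possibly nonconvex, and $h$ is convex. Exact penalty functions and finite minimax problems are of this form. Toint's nonlinear stepsize control (NSC) framework [1] was extended to such problems by Grapiglia, Yuan and Yuan [2]. They obtained a bound of $O(\varepsilon^{-2})$ iterations for first-order optimality (see also Remark 3.5 in [3]), of the same order as that of Cartis, Gould and Toint [4]. This bound does not improve when the model contains second-order information.

Higher derivatives do help if all of them are available. With the derivatives of $f$ and $c$ up to order $q$, Cartis, Gould and Toint [5] proved a bound of $O(\varepsilon^{-1-1/q})$. Carmon et al. [6] showed that this is optimal for $h=0$, when only Lipschitz continuity of the $q$th derivative is assumed. However, the second derivative of $c$ is a tensor with one matrix for each component. The methods that descend from Fletcher [7] and Yuan [8], like most nonlinear programming solvers, do not evaluate it. They use the Jacobian of $c$ and a single matrix, the Hessian of the Lagrangian. It is therefore natural to ask how much of the benefit of higher derivatives survives when they are seen only through the Lagrangian.

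The closest results concern other optimality measures or other oracles. For constrained problems without a constraint qualification, second-order methods find scaled KKT points in $O(\varepsilon_P^{-1/2}\varepsilon_D^{-3/2})$ evaluations [9]. From a strictly feasible start, they find $\mu$-approximate Fritz John points in $O(\mu^{-7/4})$ iterations, with a constant that depends on the number of constraints [10]. An $\Omega(\varepsilon^{-2})$ barrier that persists under higher-order smoothness is proved in [11], in a model where projections and proximal steps are counted. Second-order oracle bounds for minimax problems with a general concave or strongly concave inner problem appear in [12,13]. To our knowledge, none of these works determines the complexity considered here.

In this paper, we answer the question for all orders $1\le q<p$, where $q$ is the number of full derivatives of $c$ that are available and $p$ is the order of smoothness. There are two contributions. Firstly, we give an NSC algorithm that uses one further derivative of the Lagrangian and needs $O(\varepsilon^{-1-1/(q+1/2)})$ evaluations. Secondly, and mainly, we prove a matching lower bound in sufficiently high dimension. It holds for randomized and parallel algorithms that receive *all* the derivatives of the Lagrangian, however large $p$ is. Thus, in the worst case, the first additional derivative of the Lagrangian is worth half an order, and the following ones are worth nothing.

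Section 2 describes the problem class and the oracle. The upper bound is proved in Sect. 3 and the lower bound in Sect. 4. Section 5 summarizes the results and lists some open cases.

## 2 Preliminaries on Composite Problems

We consider the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+h(c(x)),\qquad c:\mathbb R^n\to\mathbb R^m, \tag{1}$$

with Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$ and starting point $x_1$. Vector norms are Euclidean. Tensors carry the induced operator norm, except where the Frobenius norm $\|\cdot\|_F$ is indicated. Given an integer $p\geq 2$, consider the following conditions:

**A1** The function $h$ is convex and Lipschitz continuous with constant $1$.

**A2** The functions $f$ and $c$ are $p+1$ times continuously differentiable. There is $L\ge1$ such that $\|\nabla^jf(x)\|\le L$ and $\|\nabla^jc(x)\|\le L$ for all $x$ and $1\le j\le p+1$.

**A3** $\Phi(x_1)-\inf\Phi\le\Delta$.

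We use the standard criticality measure [2,4,8]

$$\Psi(x)=\Phi(x)-\min_{\|s\|\le1}\left\{f(x)+\nabla f(x)^Ts+h\big(c(x)+\nabla c(x)s\big)\right\}.$$

Let $h^*$ be the conjugate of $h$. By the minimax theorem,

$$\Psi(x)=\min_{\lambda}\left\{\|\nabla_x\mathcal L(x,\lambda)\|+\big[h(c(x))+h^*(\lambda)-\lambda^Tc(x)\big]\right\}. \tag{2}$$

The term in square brackets is nonnegative, and we call it the *gap*.

The function $h$ is known, and computations with it are not counted. For $1\le q<p$, a *query* is a pair $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$. The oracle $\mathcal O_{q,p}$ answers with

$$\nabla^jf(x),\ \nabla^jc(x)\quad(0\le j\le q),\qquad\qquad \nabla_x^j\mathcal L(x,\lambda)\quad(q<j\le p).$$

Thus, $\mathcal O_{1,2}$ is the usual interface of a nonlinear programming solver. Table 1 compares the known bounds with those proved below.

**Table 1** Evaluations needed to ensure $\Psi(x)\le\varepsilon$, uniformly in $n$ and $m$

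| Full derivatives of $c$ | Further derivatives of $\mathcal L$ | Bound | Reference |
|---|---|---|---|
| $1$ | none | $O(\varepsilon^{-2})$ | [2–4] |
| $1$ | one or more | $\Theta(\varepsilon^{-5/3})$ | Corollary 4.1 |
| $2$ | none | $O(\varepsilon^{-3/2})$ | [5] |
| $2$ | one or more | $\Theta(\varepsilon^{-7/5})$ | Corollary 4.1 |
| $q$ | none | $O(\varepsilon^{-1-1/q})$ | [5] |
| $q$ | one or more | $\Theta(\varepsilon^{-1-1/(q+1/2)})$ | Corollary 4.1 |

The rows taken from [5] assume that $h$ is subadditive with $h(0)=0$.

## 3 Upper Complexity Bounds

For $\mu>0$, consider the Moreau envelope and the associated merit function

$$h_\mu(y)=\min_w\Big\{h(w)+\frac1{2\mu}\|y-w\|^2\Big\},\qquad \Phi_\mu=f+h_\mu\circ c .$$

By A1, we have $\Phi-\mu/2\le\Phi_\mu\le\Phi$. At the iterate $x_k$, let $\lambda_k=\nabla h_\mu(c(x_k))$, so that $\|\lambda_k\|\le1$. Define

$$C_k(s)=\sum_{j=0}^q\frac{\nabla^jc(x_k)[s]^j}{j!},\qquad F_k(s)=\sum_{j=0}^q\frac{\nabla^jf(x_k)[s]^j}{j!}+\frac{\nabla_x^{q+1}\mathcal L(x_k,\lambda_k)[s]^{q+1}}{(q+1)!}.$$

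Given $\sigma_k\geq1$, the model is

$$m_k(s)=F_k(s)+\min_w\Big\{h(w)+\frac{\|C_k(s)-w\|^2+\|C_k(s)-w-\mu\lambda_k\|^2}{2\mu}\Big\}+\frac{\sigma_k\|s\|^{2q+2}}{(2q+2)\mu}. \tag{3}$$

Smoothing $h$ in this way is standard [14]. The second square is borrowed from primal-dual merit functions [15].

At $s=0$, the point $w=c(x_k)-\mu\lambda_k$ attains $h_\mu(c(x_k))$ and annihilates the second square. Hence $m_k(0)=\Phi_\mu(x_k)$. The minimum in (3) equals $h_{\mu/2}(C_k(s)-\mu\lambda_k/2)+\mu\|\lambda_k\|^2/4$, so $m_k$ is continuously differentiable and coercive.

For a step $s_k$, let $w_k$ be the minimizer in (3), and define $\nu_k$ by

$$C_k(s_k)-w_k=\frac\mu2(\lambda_k+\nu_k). \tag{4}$$

Then $\nu_k\in\partial h(w_k)$, $\|\nu_k\|\le1$ and

$$\nabla m_k(s_k)=\nabla F_k(s_k)+\nabla C_k(s_k)^T\nu_k+\frac{\sigma_k}{\mu}\|s_k\|^{2q}s_k. \tag{5}$$

The predicted decrease is

$$D_k=\frac\mu{16}\|\nu_k-\lambda_k\|^2+\frac{\sigma_k\|s_k\|^{2q+2}}{(2q+2)\mu}.$$

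**Algorithm 1.** (Nonlinear Stepsize Control Algorithm with Lagrangian derivatives)

**Step 0** Given $x_1$, $0<\varepsilon<1$, $0<\eta<1$ and $\gamma>1$, set $\mu=\varepsilon/6$, $\sigma_1=1$ and $k:=1$.

**Step 1** Find $s_k$ such that $m_k(s_k)\le m_k(0)$ and $\|\nabla m_k(s_k)\|\le\mu$.

**Step 2** If $\Psi(x_k+s_k)\le\varepsilon$, return $x_k+s_k$.

**Step 3** Compute $\rho_k=[\Phi_\mu(x_k)-\Phi_\mu(x_k+s_k)]/D_k$. If $\rho_k\ge\eta$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}=\max\{1,\sigma_k/\gamma\}$. Otherwise, set $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma\sigma_k$. Set $k:=k+1$ and go to Step 1.

After one initial query, each iteration needs at most two queries to $\mathcal O_{q,q+1}$. Step 1 only asks for an approximate stationary point of the model, and its cost is not counted.

### 3.1 Worst-Case Complexity Analysis

The first lemma estimates the decrease and the criticality measure at the trial point.

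**Lemma 3.1** *Suppose that A1 and A2 hold with $p>q$, and let $t=\|s_k\|$. Then*

$$\Phi_\mu(x_k)-\Phi_\mu(x_k+s_k)\ge D_k-Lt^{q+2}-\frac{L^2}{2\mu}t^{2q+2}, \tag{6}$$

$$\Psi(x_k+s_k)\le3\mu+\frac{\sigma_k}\mu t^{2q+1}+2Lt^{q+1}+Lt^q\|\nu_k-\lambda_k\|. \tag{7}$$

*Proof* Let $e(s)=c(x_k+s)-C_k(s)$ and $r(s)=f(x_k+s)+\lambda_k^Te(s)-F_k(s)$. The function $r$ is the remainder of the Taylor expansion of order $q+1$ of $\mathcal L(\cdot,\lambda_k)$. Hence, at $s=s_k$,

$$\|e\|\le\tfrac L2t^{q+1},\qquad\|\nabla e\|\le Lt^q,\qquad|r|\le Lt^{q+2},\qquad\|\nabla r\|\le Lt^{q+1}.$$

Using $w_k$ in the definition of $h_\mu$, and then (4), we get

$$\Phi_\mu(x_k+s_k)\le F_k(s_k)+r+h(w_k)+\frac{\|C_k(s_k)-w_k\|^2}{2\mu}+\frac12(\nu_k-\lambda_k)^Te+\frac{\|e\|^2}{2\mu}.$$

By (4), the second square in (3) contributes $\frac\mu8\|\nu_k-\lambda_k\|^2$ to $m_k(s_k)$. Moreover,

$$\tfrac12(\nu_k-\lambda_k)^Te\le\tfrac\mu{16}\|\nu_k-\lambda_k\|^2+\tfrac1\mu\|e\|^2 .$$

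Therefore $\Phi_\mu(x_k+s_k)\le m_k(s_k)-D_k+r+\frac3{2\mu}\|e\|^2$. Since $m_k(s_k)\le\Phi_\mu(x_k)$, this gives (6).

For (7), take $\lambda=\nu_k$ in (2). By (5),

$$\nabla_x\mathcal L(x_k+s_k,\nu_k)=\nabla m_k(s_k)-\frac{\sigma_k}\mu t^{2q}s_k+\nabla r+\nabla e^T(\nu_k-\lambda_k).$$

Since $\nu_k\in\partial h(w_k)$, the gap is at most $2\|c(x_k+s_k)-w_k\|$. By (4), this is at most $2\mu+Lt^{q+1}$. Adding the two bounds gives (7). □

The next lemma bounds $\sigma_k$ from above and $D_k$ from below.

**Lemma 3.2** *Suppose that A1 and A2 hold with $p>q$. There are constants $\sigma_{\max},\kappa_D>0$, depending only on $q,L,\eta,\gamma$, such that $\sigma_k\le\sigma_{\max}$ for all $k$, and*

$$D_k\ge\kappa_D\,\mu^{(2q+3)/(2q+1)}$$

*at every iteration that reaches Step 3.*

*Proof* At such an iteration $\Psi(x_k+s_k)>6\mu$. By (7), one of the following holds:

$$\text{(a) }\ \sigma_kt^{2q+1}>\mu^2,\qquad\text{(b) }\ 2Lt^{q+1}>\mu,\qquad\text{(c) }\ Lt^q\|\nu_k-\lambda_k\|>\mu .$$

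Since $\mu<1$, $\sigma_k\geq1$ and $\|\nu_k-\lambda_k\|\le2$, each case implies $t^q\ge\mu/(2L\sqrt{\sigma_k})$. Then $D_k>0$, and (6) gives

$$1-\rho_k\le\frac{3L^2\sqrt{\sigma_k}\,t^{2q+2}}{\mu D_k}\le\frac{(6q+6)L^2}{\sqrt{\sigma_k}} .$$

Thus, the iteration is successful whenever $\sigma_k\ge\bar\sigma:=[(6q+6)L^2/(1-\eta)]^2$. It follows that $\sigma_k\le\sigma_{\max}:=\gamma\bar\sigma$.

Now let $\bar t=\mu^{2/(2q+1)}\le1$. We show that $D_k\ge\kappa_D\mu\bar t$.

In case (a), we have $t\ge\bar t/\sigma_{\max}$, and so $D_k\ge\mu\bar t/((2q+2)\sigma_{\max})$. In case (b), $D_k\ge\mu/(4L^2(2q+2))$.

In case (c), if $t\ge\bar t$ then $D_k\ge\mu\bar t/(2q+2)$. Otherwise $\|\nu_k-\lambda_k\|>\mu/(L\bar t^{\,q})$, and so $D_k\ge\mu^3/(16L^2\bar t^{\,2q})=\mu\bar t/(16L^2)$. □

**Theorem 3.1** *Suppose that A1–A3 hold with $p>q\ge1$. Then Algorithm 1 returns a point with $\Psi(x)\le\varepsilon$ after*

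$$O\big((1+\Delta)\,\varepsilon^{-(2q+3)/(2q+1)}\big)$$

*queries to $\mathcal O_{q,q+1}$. The constant depends only on $q,L,\eta,\gamma$.*

*Proof* Each successful iteration reduces $\Phi_\mu$ by at least $\eta\kappa_D\mu^{(2q+3)/(2q+1)}$, and the total reduction is at most $\Delta+\mu/2$. This bounds the number of successful iterations. By the update rule and Lemma 3.2, the number of unsuccessful iterations exceeds it by at most $\log_\gamma\sigma_{\max}$. □

**Remark 3.1** For $q=1$, the model combines the linearization of $c$ and the Hessian of the Lagrangian with a *quartic* regularization. This is the power $4$ in the regularization family of Remark 3.1 in [3]. The idea of certifying criticality with the multiplier $\nu_k$ of the subproblem, rather than with the multiplier estimate at the new point, is also used in [10].

## 4 Lower Complexity Bounds

Throughout this section $\ell=q+1$. The hard instances contain a long chain of constraints, each linking the $\ell$th power of one variable to the next variable. The variables and constraints of the chain are hidden among many others. A link can be seen only by a query whose point or whose multiplier is already correlated with it, so the links must be discovered one at a time. On the other hand, at a nearly critical point, a positive multiplier on one link forces a positive multiplier on the next.

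A Lipschitz penalty can enforce only a limited number of links at once. For this reason the chain is divided into stages, and each stage ends with a key that switches on the next one.

Hidden chains are the usual tool for oracle lower bounds [6,16]. The usual way of hiding them from randomized algorithms is to make the function flat near zero, which our links are not. We use a small Gaussian perturbation instead. Gaussian conditioning of adaptive queries is used in [17], and the notion of contiguity is due to Le Cam (see [18]).

### 4.1 The Hard Instances

Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. Set

$$R=200\ell^4,\qquad K=2\ell R+\ell+2,\qquad M=5KR\max\phi'+1,\qquad\theta=1/20 .$$

Let $B$ and $d$ be integers, with $B$ sufficiently large in terms of $q$, and put

$$T=B^2,\qquad S=B^{2\ell-1},\qquad N=S(T+1).$$

**Variables.** There are $N$ layers $(a,j)$, with stage $1\le a\le S$ and position $1\le j\le T+1$. Each layer has $d$ coordinates, so $n=Nd$. The layers with $j\le T$ are *site layers*. They form the vector $y=(y^1,\dots,y^S)$, and we write $z=B^2y$. The layers with $j=T+1$ are *key layers*. They form $v=(v^1,\dots,v^S)$. Let $x=(y,v)$ and

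$$\mathcal F=\{x\ge0:\ \|y\|\le1,\ \ \|v^a\|\le3\ \text{ for all }a\}.$$

One coordinate of each layer is *marked*. We number the layers lexicographically and denote the marks by $\xi_1,\dots,\xi_N$. The marked entries of $z$ are written $z_{a,j}$, and the marked entry of $v^a$ is the *key* $u_a$.

**Constraints.** There is one row for each coordinate of each layer with $j\ge2$. For a tensor $\mathcal T$ that maps $\ell$ copies of the $y$-space to the row space, let

$$b_i=(\mathcal T[z]^\ell)_i-z_i-\tfrac12z_i^\ell\quad\text{(site rows)},\qquad b_i=(\mathcal T[z]^\ell)_i-B^2v_i\quad\text{(key rows)}.$$

Let $\mathcal K$ be the cone of vectors that vanish on the site rows and are nonpositive on the key rows. The tensor $\mathcal T$ will be a small perturbation of

$$\mathcal T^\circ=\sum_{i=1}^N\mathcal T_i,\qquad\mathcal T_i=\begin{cases}e_{\xi_{i+1}}\otimes e_{\xi_i}^{\otimes\ell},&\text{if layer $i$ is a site layer,}\\0,&\text{otherwise.}\end{cases}$$

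Thus, $\mathcal T^\circ[z]^\ell$ has the entry $z_{a,j}^\ell$ in the marked row of layer $(a,j+1)$, and zeros elsewhere.

**Objective.** Let $\psi(t)=t^2+t^\ell$, and let $\Sigma(\cdot)$ denote the sum of $\psi$ over the entries of a vector. Let $I_a$ consist of all the coordinates of the layers $(a,2),\dots,(a,T)$, together with the marked coordinate of layer $(a,1)$. With the conventions $\phi(u_0)=1$ and $\phi(u_{S+1})=0$, define

$$\omega_a=\phi(u_{a-1})\big(1-\phi(u_a)\big),\qquad\Omega_a=(K+1)\Sigma(z_{I_a})+z_{a,1},$$

$$\bar F=K\Sigma(z)-\sum_{a=1}^S\omega_a\Omega_a-MB^2\sum_{a=1}^S\big[\phi(2u_a)+\phi(u_{a+1})\big]u_a .$$

The scaled objective, the scaled constraints and their penalty are

$$F=\frac{\bar F}{B^2S},\qquad C=\frac K{BS}\big(b,\ \Sigma(z)-RB^2\big),\qquad h_0(b',t)=\operatorname{dist}(b',\mathcal K)+\max\{t,0\}.$$

Finally, let $\chi$ multiply $y$ by $1-\phi(\|y\|^2)$ and each $v^a$ by $1-\phi(\|v^a\|^2/9)$. On $\mathcal F$, the map $\chi$ and its derivatives agree with those of the identity. On its range, $\|y\|^2\le2$ and $\|v^a\|^2\le18$. The instance of (1) is

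$$f=F\circ\chi,\qquad c(x)=\big(C(\chi(x)),\,x\big),\qquad h(b',t,x')=h_0(b',t)+\Lambda\operatorname{dist}(x',\mathcal F), \tag{8}$$

with $x_1=0$. Here $\Lambda=3\kappa_1+2$, and $\kappa_1$ is given by the next lemma. Note that $h$ depends neither on the marks nor on $\mathcal T$.

**Lemma 4.1** *If $\|\mathcal T-\mathcal T^\circ\|\le1$, there are constants $\kappa_j$, depending only on $q$ and $j$, such that $\|\nabla^jf\|\le\kappa_j$ and $\|\nabla^jc\|\le\kappa_j$ on $\mathbb R^n$ for every $j\ge1$. Moreover, $\Phi(0)-\inf\Phi\le\kappa_0$.*

*Proof* In this proof, constants depend only on $q$ and on the order of the derivative. The map $\chi$ acts block by block, so its derivatives are bounded. It suffices to bound those of $F$ and $C$ on its range.

Write $F=\sum_aF_a$, where $F_a$ collects the terms of stage $a$. It depends only on $y^a,u_{a-1},u_a,u_{a+1}$. We have

$$\frac{\Sigma(z)}{B^2S}=B^{3-2\ell}\|y\|^2+\frac1B\sum_iy_i^\ell,\qquad\frac{z_{a,1}}{B^2S}=\frac{y_{a,1}}S,$$

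and the last sum in $\bar F$ enters $F$ with the factor $M/S$. Hence $|F_a|=O(\|y^a\|^2+1/S)$, $\|\nabla F_a\|=O(\|y^a\|+1/S)$, and the higher derivatives of $F_a$ are $O(1)$. Each variable occurs in at most three of the $F_a$. So $F$ and all its derivatives are $O(1)$.

Since $BS=B^{2\ell}$, the terms of degree $\ell$ in $C/K$ are $\mathcal T[y]^\ell$, the vector $(-y_i^\ell/2)_i$ and $\sum_iy_i^\ell$. The remaining nonconstant terms are coordinates of $x$ or $\|y\|^2$, with coefficients of modulus at most $1$. Since $\|\mathcal T^\circ\|\le1$, the derivatives of $C$ are $O(1)$.

Finally, $\Phi(0)=0$ and $\Phi\ge\inf f$. □

### 4.2 Location of the Critical Points

The next lemma is the core of the construction. It shows that a nearly critical point of the problem restricted to $\mathcal F$ must contain the last key.

**Lemma 4.2** *Let $\mathcal T=\mathcal T^\circ$, $x\in\mathcal F$ and $\lambda\in\operatorname{dom}h_0^*$. Suppose that*

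$$h_0(C(x))-\lambda^TC(x)\le\theta/S, \tag{9}$$

$$\nabla(F+\lambda^TC)(x)^Ts\ge-\theta/S\quad\text{whenever }x+s\in\mathcal F\text{ and }\|s\|\le1. \tag{10}$$

*Then $u_S>2$.*

*Proof* Write $KB\lambda=(\nu,\pi)$. Then $\|\nu\|\le KB$, the entries of $\nu$ on the key rows are nonnegative, and $0\le\pi\le KB$. Multiplying by $B^2S$, we may work with

$$\bar{\mathcal L}=\bar F+\nu^Tb+\pi\big(\Sigma(z)-RB^2\big)$$

and with the tolerance $\tau=\theta B^2$. Let $V=\operatorname{dist}(b,\mathcal K)$. Condition (9) gives

$$\nu^Tb\ge KBV-\tau,\qquad KB\max\{\Sigma(z)-RB^2,0\}-\pi\big(\Sigma(z)-RB^2\big)\le\tau. \tag{11}$$

Any partial sum of the terms $\nu_ib_i$ is at most $KBV$. Therefore,

$$\sum_{i\in J}\nu_ib_i\ge-\tau\quad\text{for every set }J\text{ of rows}. \tag{12}$$

By homogeneity, $\nabla_zb_i^Tz$ equals $\ell b_i+(\ell-1)z_i$ on a site row and $\ell b_i+\ell B^2v_i$ on a key row. Hence

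$$\nabla_z(\nu^Tb)^Tz\ge\ell\,\nu^Tb-(\ell-1)KB\|z\|, \tag{13}$$

and the same holds for the variables and rows of a single stage. We also use $2\psi(t)\le t\psi'(t)\le\ell\psi(t)$ for $t\ge0$.

Assume that $u_S\le2$. We reach a contradiction in four steps.

*Step I: each stage is bounded.* Let $\Sigma_a=\Sigma(z^a)$, and suppose that $\Sigma_a\ge2RB^2$. Then (11) gives $\pi\ge KB/2$. The direction that sets $y^a$ to zero is admissible in (10), so $\nabla_{z^a}\bar{\mathcal L}^Tz^a\le\tau$. The coefficient of each $\psi(z_i)$ in $\bar F$ is at least $-1$. With (12) and (13), we obtain

$$KB\,\Sigma_a\le(\ell+1)\tau+\ell\Sigma_a+z_{a,1}+(\ell-1)KB\|z^a\| .$$

Since $z_{a,1}\le\|z^a\|\le\sqrt{\Sigma_a}$ and $\Sigma_a\ge B^2$, this is impossible for large $B$. Thus, for all $a$,

$$\Sigma_a<2RB^2\qquad\text{and}\qquad0\le\Omega_a\le5KRB^2. \tag{14}$$

*Step II: exactly one stage is switched on.* Let $\nu_{a,j}$ be the multiplier of the marked row of layer $(a,j)$. Let $e$ be the marked unit vector of the key layer of stage $a$. The direction $(3e-v^a)/6$ in that layer is admissible in (10).

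On the unmarked rows of this layer $b_i=-B^2v_i$. By (12), the sum of $B^2\nu_iv_i$ over these rows is at most $\tau$. Consequently,

$$(3-u_a)\big(B^2\nu_{a,T+1}-\partial_{u_a}\bar F\big)\le7\tau .$$

In particular,

$$B^2\nu_{a,T+1}-\partial_{u_a}\bar F\le7\theta B^2\quad\text{whenever }u_a\le2. \tag{15}$$

Differentiating $\bar F$ and dropping nonnegative terms, we get

$$-\partial_{u_a}\bar F\ge MB^2\big[\phi(2u_a)+\phi(u_{a+1})\big]-\phi'(u_a)\Omega_a. \tag{16}$$

If the bracket is at least $1$, then (14) and the choice of $M$ make the right-hand side at least $B^2$. This is incompatible with (15). Hence $u_a\le2$ implies both $u_a<1$ and $u_{a+1}<2$.

Let $a^*$ be the first stage with $u_{a^*}\le2$. Then $u_a>2$ for $a<a^*$, and $u_a<1$ for $a\ge a^*$. It follows that $\omega_{a^*}=1$ and that all the other $\omega_a$ vanish. Moreover, $\phi'(u_{a^*})=0$, so (15) and (16) give

$$\nu_{a^*,T+1}\le7\theta<\tfrac12. \tag{17}$$

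From here on, we write $z_j$ and $\nu_j$ for $z_{a^*,j}$ and $\nu_{a^*,j}$.

*Step III: the multiplier $\pi$ is small.* Split $z$ into $z^*=z_{I_{a^*}}$ and the remaining part $z^\circ$. Apply (10) to the direction that sets $y$ to zero. By (11) and (13),

$$2K\Sigma(z^\circ)+\ell KBV\le(\ell+1)\tau+\ell\Sigma(z^*)+z_1+(\ell-1)KB\big(\|z^*\|+\|z^\circ\|\big).$$

By (14) and the choice of $K$, the first three terms on the right add up to at most $KB^2$. Also, $(\ell-1)B\|z^\circ\|\le\Sigma(z^\circ)+\ell^2B^2/4$. Thus,

$$\Sigma(z^\circ)+\ell BV\le(\ell-1)B\|z^*\|+\ell^2B^2. \tag{18}$$

We now bound $z^*$ in terms of $V$. An unmarked entry $t$ of $z^*$ has $|b_i|=t+t^\ell/2$ in its row, and $\psi(t)\le2(t+t^\ell/2)^2$. So the unmarked entries have norm at most $V$, and they contribute at most $2V^2$ to $\Sigma(z^*)$.

For the marked entries, add the $T=B^2$ marked rows of stage $a^*$. Their sum is at most $BV$. Since $u_{a^*}<1$, we get

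$$\frac12\sum_{j=1}^Tz_j^\ell\le\sum_{j=1}^Tz_j+B^2+BV.$$

Using $t\le4+t^\ell/4$ and $t^2\le1+t^\ell$ for $t\geq0$, we find

$$\sum_jz_j^\ell\le20B^2+4BV,\qquad\sum_jz_j^2\le21B^2+4BV.$$

Hence $\|z^*\|\le V+\sqrt{21B^2+4BV}$. Substituting in (18) gives

$$\frac{\Sigma(z^\circ)}{B^2}+\frac VB\le(\ell-1)\sqrt{21+4V/B}+\ell^2\le\frac V{2B}+3\ell^2 .$$

Therefore $\Sigma(z^\circ)\le3\ell^2B^2$ and $V\le6\ell^2B$. Collecting the three contributions,

$$\Sigma(z)\le(3\ell^2+72\ell^4+41+48\ell^2)B^2\le RB^2/2 .$$

By (11), this implies $\pi\le2\theta/R\le1/2$. It also implies $\|y\|\le1/2$ for large $B$.

*Step IV: the multipliers propagate.* Since $\|y\|\le1/2$, increasing one coordinate of $y$ by $1/2$ is admissible in (10). Hence $\partial_{z_j}\bar{\mathcal L}\ge-2\theta$ for $j=1,\dots,T$. These derivatives are

$$\partial_{z_1}\bar{\mathcal L}=\ell z_1^{\ell-1}\nu_2-(1-\pi)\psi'(z_1)-1,$$

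$$\partial_{z_j}\bar{\mathcal L}=\ell z_j^{\ell-1}\nu_{j+1}-(1-\pi)\psi'(z_j)-\nu_j\Big(1+\frac\ell2z_j^{\ell-1}\Big)\qquad(2\le j\le T).$$

Note that $(1-\pi)\psi'(z_j)\ge\frac\ell2z_j^{\ell-1}$. The first identity gives $\ell z_1^{\ell-1}(\nu_2-\frac12)\ge1-2\theta>0$. As $z_1\ge0$, we conclude that $\nu_2>1/2$.

If $\nu_j>1/2$, the second identity gives $\ell z_j^{\ell-1}(\nu_{j+1}-\frac12)\ge\nu_j-2\theta>0$, and so $\nu_{j+1}>1/2$. By induction $\nu_{T+1}>1/2$, which contradicts (17). □

The next lemma transfers this conclusion to the unconstrained, perturbed instance.

**Lemma 4.3** *There is $\kappa_*\ge1$, depending only on $q$, with the following property. Suppose that $\varepsilon\le\theta/(\kappa_*S)$ and $\|\mathcal T-\mathcal T^\circ\|\le\varepsilon$. If $\Psi(x)\le\varepsilon$ for the instance (8), then the projection $\bar x$ of $x$ onto $\mathcal F$ has $u_S>2$.*

*Proof* Let $(\lambda,\zeta)$ attain the minimum in (2), where $\lambda\in\operatorname{dom}h_0^*$ and $\zeta$ corresponds to the last block of $c$. Put $g=\nabla(f+\lambda^TC\circ\chi)$. Then

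$$\|g(x)+\zeta\|\le\varepsilon,\qquad\Lambda\|x-\bar x\|+\max_{x'\in\mathcal F}\zeta^T(x'-x)\le\varepsilon,$$

and the gap of $h_0$ at $x$ is at most $\varepsilon$.

Since $\|\lambda\|\le\sqrt2$, Lemma 4.1 gives $\|\zeta\|\le3\kappa_1+1=\Lambda-1$. Hence

$$\zeta^T(x'-\bar x)\le\varepsilon-\|x-\bar x\|\quad\text{for all }x'\in\mathcal F.$$

Taking $x'=\bar x$ shows that $\|x-\bar x\|\le\varepsilon$. It also follows that $g(x)^Ts\ge-2\varepsilon$ whenever $\bar x+s\in\mathcal F$ and $\|s\|\le1$.

By Lemma 4.1, replacing $x$ by $\bar x$ changes $g$ and the gap of $h_0$ by $O(\varepsilon)$. On $\mathcal F$, replacing $\mathcal T$ by $\mathcal T^\circ$ also changes them by $O(\varepsilon)$. For a suitable $\kappa_*$, the pair $(\bar x,\lambda)$ therefore satisfies (9) and (10), and Lemma 4.2 applies. □

### 4.3 Worst-Case Complexity Analysis

An algorithm proceeds in *rounds*. In each round it makes at most $W$ queries, chosen as a measurable function of a random seed and of the earlier answers. After the last round it returns a point. We allow the oracle to return the derivatives of $\mathcal L$ of *every* order. We may assume that the algorithm is defined on all sequences of answers, and that it runs for exactly $N-2$ rounds.

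**What the queries reveal.** Let $X_k$ be the span of the $y$-parts of the points queried in rounds $1,\dots,k$. Let $Z_k$ be the span of the corresponding multipliers, restricted to the rows of $b$. Let $P_k$ be the orthogonal projection onto the orthogonal complement of

$$Z_k^\perp\otimes(X_k^\perp)^{\otimes\ell},$$

and set $P_0=0$. Each derivative of $\mathcal T[y]^\ell$ of order at most $q=\ell-1$ is a sum of terms with $y$ in at least one slot. Moreover, $\chi$ maps $y$ to a multiple of itself. Hence the answers of rounds $1,\dots,k$ depend on $\mathcal T$ only through $P_k\mathcal T$. The new information about $\mathcal T$ in round $k$ is contained in

$$Y_k=(P_k-P_{k-1})\mathcal T.$$

Let $f^{[k]}$ be obtained from $f$ by replacing with zero the keys of all layers numbered above $k$. The mark of layer $(a,1)$ enters $\bar F$ only with the factor $\phi(u_{a-1})$. So $f^{[k]}$ depends only on $\xi_1,\dots,\xi_{k+1}$. Furthermore, $f=f^{[k]}$ near any point $x$ such that all the replaced keys of $\chi(x)$ are below $1/2$.

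**An idealized experiment.** Choose the marks independently and uniformly, and fix $\delta\ge0$. In the experiment $\mathbb Q$, round $k$ is answered using $f^{[k]}$ in place of $f$, and using $Y_1+\dots+Y_k$ in place of $P_k\mathcal T$, where now

$$Y_k=(P_k-P_{k-1})\sum_{i\le k}\mathcal T_i+\delta G_k. \tag{19}$$

Given the past, $G_k$ is a standard Gaussian vector in the range of $P_k-P_{k-1}$. Let $\mathcal E$ be the event that the projection of the returned point onto $\mathcal F$ has $u_S>2$.

**Lemma 4.4** *Let $\beta=\sqrt{(\ell+1)WN/d}$. In the experiment $\mathbb Q$, for $k\le N-2$:*

*(i) $\mathbb E\|P_k\mathcal T_i\|_F\le\beta$ for all $i>k$;*

*(ii) with probability at least $1-72WN/d$, we have $f=f^{[k]}$ near every point queried in round $k$;*

*(iii) $\mathbb Q(\mathcal E)\le2/d$.*

*Proof* By induction, the answers up to round $k$ are independent of the marks $\xi_i$ with $i>k+1$. So the queries up to round $k$ are independent of the marks with $i>k$. For a site layer $i>k$,

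$$\|P_k\mathcal T_i\|_F^2\le\|P_{Z_k}e_{\xi_{i+1}}\|^2+\ell\,\|P_{X_k}e_{\xi_i}\|^2,$$

where $P_{Z_k}$ and $P_{X_k}$ are the orthogonal projections onto $Z_k$ and $X_k$. These subspaces have dimension at most $WN$. The expectation is thus at most $\beta^2$, which proves (i).

In each key layer, $\chi(x)$ has at most $72$ entries that are at least $1/2$. A union bound proves (ii).

The returned point is independent of $\xi_N$, and a point of $\mathcal F$ has at most two entries above $2$ in its last layer. This proves (iii). □

**The true experiment.** In the experiment $\mathbb P$, the marks are chosen as before, and the algorithm runs on the instance (8) with

$$\mathcal T=\mathcal T^\circ+\delta\mathcal G,\qquad\delta=\frac{\varepsilon}{\kappa_G\sqrt{Nd}}. \tag{20}$$

Here $\mathcal G$ has independent standard Gaussian entries. The constant $\kappa_G$ depends only on $\ell$, and it is chosen so that

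$$\mathbb P\big(\|\delta\mathcal G\|>\varepsilon\big)\to0\quad\text{as }d\to\infty. \tag{21}$$

Such a constant exists by the usual net argument. Indeed, $\|\mathcal G\|$ is at most twice its maximum over a product of $\frac1{2(\ell+1)}$-nets of $\ell+1$ unit spheres. This product has at most $(4\ell+5)^{(\ell+1)Nd}$ points, and the value at each point is a standard Gaussian variable.

The *history* $H_k$ consists of the seed, all the marks, the tensors $Y_1,\dots,Y_k$, and the derivatives of $f$ (or of its substitutes) used in rounds $1,\dots,k$. The next lemma shows that events which are rare in the idealized experiment are also rare in the true one.

**Lemma 4.5** *Fix $q$, $B$, $W$ and $\varepsilon$, and take $\delta$ as in (20). Let $d\to\infty$, with an arbitrary algorithm for each $d$. If $k\le N-2$ and $A_d$ are events determined by $H_k$ with $\mathbb Q(A_d)\to0$, then $\mathbb P(A_d)\to0$.*

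*Proof* We use induction on $k$. The two laws of $H_0$ coincide. Assume that the statement holds for $k-1$.

The projections $P_k$ and $P_{k-1}$ are determined by $H_{k-1}$. Under $\mathbb P$, the history $H_{k-1}$ involves $\mathcal G$ only through its components in the successive orthogonal subspaces that make up the range of $P_{k-1}$. Given $H_{k-1}$, the component $(P_k-P_{k-1})\mathcal G$ is therefore standard Gaussian. Comparing with (19), the two conditional laws of $Y_k$ are Gaussian with the same covariance, and their means differ by

$$U=(P_k-P_{k-1})\sum_{i>k}\mathcal T_i .$$

By Lemma 4.4(i), the expectation of $\|U\|_F/\delta$ under $\mathbb Q$ is at most $N\beta/\delta$. This number does not depend on $d$.

Let $\alpha_d=\max\{\mathbb Q(A_d),1/d\}$, so that $\alpha_d\to0$. Let $\Gamma_d$ be the event, determined by $H_{k-1}$, on which:

- $\|U\|_F^2/\delta^2\le\frac14\log(1/\alpha_d)$;
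- $f=f^{[k]}$ near all the points queried in round $k$;
- $\mathbb Q(A_d\mid H_{k-1})\le\alpha_d^{1/2}$.

Markov's inequality and Lemma 4.4(ii) give $\mathbb Q(\Gamma_d)\to1$. By the induction assumption, $\mathbb P(\Gamma_d)\to1$.

On $\Gamma_d$, the two conditional laws of $H_k$ differ only by the Gaussian shift $U$. Their likelihood ratio has second moment $\exp(\|U\|_F^2/\delta^2)\le\alpha_d^{-1/4}$ under $\mathbb Q$. By the Cauchy–Schwarz inequality,

$$\mathbb P(A_d\mid H_{k-1})\le\alpha_d^{-1/8}\alpha_d^{1/4}=\alpha_d^{1/8}\quad\text{on }\Gamma_d .$$

Hence $\mathbb P(A_d)\to0$. □

We can now prove the main result.

**Theorem 4.1** *Let $1\le q<p$. There are constants $\kappa,\varepsilon_0>0$, depending only on $p$ and $q$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $W\ge1$. Consider algorithms that use at most*

$$\kappa\,\varepsilon^{-(2q+3)/(2q+1)}$$

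*rounds of $W$ queries to $\mathcal O_{q,p}$, and that may also receive the derivatives of $\mathcal L$ of all higher orders.*

*(a) There are $n$, $m$ and $h$ such that every randomized algorithm of this kind returns a point with $\Psi(x)>\varepsilon$, with probability greater than $1/2$, on some problem with $C^\infty$ data $f,c$ that satisfies A1–A3 with $L=\Delta=1$.*

*(b) For deterministic algorithms, the same holds with $n$ and $m$ at most $W$ times a polynomial in $1/\varepsilon$.*

*Proof* We first normalize the instance (8). Let $\bar\kappa=\max\{1,\kappa_0,\dots,\kappa_{p+1}\}$, and note that $h$ is $(\Lambda+2)$-Lipschitz. Replace $f$, $c$ and $h$ by

$$\frac f{\bar\kappa(\Lambda+2)},\qquad\frac c{\bar\kappa},\qquad\frac{h(\bar\kappa\,\cdot)}{\bar\kappa(\Lambda+2)}.$$

By Lemma 4.1, conditions A1–A3 then hold with $L=\Delta=1$. The information given by the oracle is unchanged, and $\Psi$ is divided by a constant depending only on $p$ and $q$. It is therefore enough to prove the bound for (8) itself.

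Let $B$ be the largest integer with $B^{2\ell-1}\le\theta/(\kappa_*\varepsilon)$. For small $\varepsilon$, it is as large as required above. Moreover,

$$N-2\ge B^{2\ell+1}=\Omega\big(\varepsilon^{-(2q+3)/(2q+1)}\big).$$

So it suffices to consider algorithms with $N-2$ rounds.

(a) Suppose that, for every $d$, some algorithm succeeds with probability at least $1/2$ on each instance with $\|\mathcal T-\mathcal T^\circ\|\le\varepsilon$. By Lemma 4.3 and (21), we then have $\liminf_{d\to\infty}\mathbb P(\mathcal E)\ge1/2$. On the other hand, $\mathcal E$ is determined by $H_{N-2}$, and $\mathbb Q(\mathcal E)\to0$ by Lemma 4.4(iii). Lemma 4.5 gives $\mathbb P(\mathcal E)\to0$, a contradiction.

(b) Run the experiment $\mathbb Q$ with $\delta=0$, and then define

$$\mathcal T=\sum_{i=1}^{N-1}(I-P_{i-1})\mathcal T_i .$$

For every $k\le N-2$, the tensor $(P_k-P_{k-1})\mathcal T$ equals the tensor $Y_k$ in (19). By Lemma 4.4(i), $\mathbb E\|\mathcal T-\mathcal T^\circ\|\le N\beta$.

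Take $d=O(WN^3/\varepsilon^2)$ so large that

$$\frac{N\beta}\varepsilon+\frac{72WN^2}d+\frac2d<1 .$$

By Markov's inequality and Lemma 4.4, there is a choice of the marks for which $\|\mathcal T-\mathcal T^\circ\|\le\varepsilon$, the event in Lemma 4.4(ii) occurs in every round, and $\mathcal E$ does not occur. For this choice, all the answers are true answers for the instance (8) with the tensor $\mathcal T$. By Lemma 4.3, the returned point has $\Psi(x)>\varepsilon$. Finally, $n=Nd$ and $m\le2n+1$. □

Combining Theorems 3.1 and 4.1, we obtain the exact order of the complexity.

**Corollary 4.1** *Let $1\le q<p$, and consider the problems that satisfy A1–A3 with $L=\Delta=1$ and arbitrary $n$ and $m$. The worst-case number of queries to $\mathcal O_{q,p}$ needed to ensure $\Psi(x)\le\varepsilon$ is*

$$\Theta\big(\varepsilon^{-1-1/(q+1/2)}\big).$$

*This holds both for deterministic algorithms and for randomized algorithms that succeed with probability at least $1/2$.*

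**Remark 4.1** The obstruction comes from the access to $c$, and not from a lack of smoothness. Fix a large $p$. On the same class of problems, Theorem 3.1 with $q=p-1$ gives the exponent $1+1/(p-\frac12)$, which is close to $1$. With Jacobians and Lagrangian derivatives of all orders, the exponent remains $5/3$.

**Remark 4.2** The function (8) is a nonsmooth penalty function for a program with scalar equality and inequality constraints and a simple convex set $\mathcal F$. For $q=1$, the constraints are quadratic on $\mathcal F$. So, without further assumptions, no method that sees such penalty functions only through Jacobians and Lagrangian Hessians has the $O(\varepsilon^{-3/2})$ complexity of the smooth unconstrained case.

**Remark 4.3** Some condition on the size of the problem is necessary, because $m+1$ queries at one point reveal all the derivatives of $c$ up to order $p$. The dimension in Theorem 4.1(a) comes from a limiting argument, and we give no explicit bound for it.

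## 5 Conclusions

We have determined the dimension-free evaluation complexity of composite nonsmooth optimization, in the Euclidean setting A1–A3, when the derivatives of $c$ above order $q$ are available only through the Lagrangian. For every smoothness order $p>q\ge1$, it is $\Theta(\varepsilon^{-1-1/(q+1/2)})$. The upper bound is attained by an NSC algorithm with a regularization term of power $2q+2$. The lower bound also covers randomized algorithms, parallel queries and Lagrangian derivatives of all orders. For the usual Jacobian and Lagrangian Hessian interface, the exponent is $5/3$.

Our lower bound uses inequality constraints, so it does not settle the special case $h=\|\cdot\|$. It also does not apply to scaled KKT or Fritz John measures, which allow unbounded multipliers. The dependence of the complexity on a moderate number $m$ of components remains open.
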